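# The price of disagreement in state augmented multi-agent assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** State augmented reinforcement learning coordinates a team through local copies of the Lagrange multipliers. We determine how much of the capacity region survives when these copies agree only approximately. In our model rollouts are unbiased, each agent draws its policy independently and without memory from the direction of its own copy, and the copies may carry any error that is sublinear in time. For assignment problems with disjoint zones and arbitrary agent–zone eligibility, the worst-case fraction is exactly $3/4$. If the agents also share a counter modulo $K$, it is $1-(1+o(1))/K$ as $K\to\infty$. The fraction is $1-(1-1/N)^N$ for every $K$ when $N$ agents monitor overlapping zones, and $\max\{0,1-(M-1)/K\}$ for general problems with $M$ constraints. The same constants limit how well a memoryless policy can maximize the Lagrangian while tolerating any nonzero mismatch. In particular, arbitrarily accurate maximization and Lipschitz dependence on the copies are incompatible, already for two identical agents and three zones.

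**Keywords:** Constrained reinforcement learning, multi-agent assignment, state augmentation, approximate consensus.

## 1. Introduction

Constrained reinforcement learning lets a designer state requirements directly instead of tuning reward weights. For some requirements no fixed weights work. State augmentation (Calvo-Fullana et al., 2024) handles these by training one policy that maximizes the Lagrangian for every multiplier, and then letting the multipliers move during execution.

Agorio et al. (2024) observed that the moving multipliers can also coordinate a team. Each agent acts on its own state and on a gossiped copy of the multipliers, and the team rotates among zones that no single agent could attend. Their analysis rests on two properties. The policies nearly maximize the Lagrangian when the copies agree, and a small mismatch between copies costs little. Both are explicit hypotheses in the extension to stochastic graphs (Agorio et al., 2025, Assumptions 1 and 2). Similar hypotheses are used for additive rewards by Amaya-Corredor et al. (2026).

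We ask whether approximate agreement on the multipliers is enough to coordinate an assignment. We study memoryless rules that read the direction of the local copy and, possibly, a shared counter modulo $K$. We assume unbiased rollouts and require almost sure feasibility under every mismatch of order $o(k)$ after $k$ rollouts. The table gives the fraction of the capacity region that can be guaranteed on the worst problem of each class.

| Class of problems | No counter | Counter modulo $K$ |
|---|---|---|
| Disjoint zones, arbitrary eligibility | $3/4$ | $1-(1+o(1))/K$ |
| Overlapping zones, $N$ agents | $1-(1-1/N)^N$ | $1-(1-1/N)^N$ |
| Arbitrary rewards, $M\ge2$ constraints | $0$ | $\max\{0,1-(M-1)/K\}$ |

Thus, for these rules, approximate consensus can cost a quarter of the assignment capacity. About $\log_2(1/\delta)$ exactly shared bits reduce the loss to $\delta$, for any number of agents and zones. The resulting policies are explicit. They give exact almost sure feasibility over any network with sublinear delays.

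Several earlier works are close to this question. Chen et al. (2024) showed that product policies can have a duality gap. Task allocation is known to be sensitive to inconsistent estimates (Choi et al., 2009), and ties can prevent prices from coordinating buyers (Hsu et al., 2016). Cummings et al. (2016) count the bits that an informed coordinator must broadcast, and they remove ties by regularization, as we do. Our counter, in contrast, carries no information about the instance. Berger et al. (2022) bound how many workers a memoryless assignment moves when one task changes. To our knowledge, the capacity under mismatch had not been determined.

Our constructions use the forest structure of basic assignments (Lenstra et al., 1990), which also yields a factor $3/4$ in budgeted allocation (Chakrabarty and Goel, 2010), and wrap-around scheduling (McNaughton, 1959). The added difficulty here is that the agents randomize independently and must vary their lotteries continuously as the forest changes.

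## 2. Problem formulation

A team of $N$ agents acts in a Markov decision process and receives $M$ rewards in $[0,1]$. Time is divided into rollouts of $T_0$ steps. At the start of rollout $k$, agent $n$ selects a local policy $u_n^k$ from a finite library $\mathcal U_n$. Let $\hat r^k\in[0,1]^M$ be the rewards averaged over that rollout. Given thresholds $c\in[0,1]^M$, the goal is

$$\liminf_{k\to\infty}\frac1k\sum_{i=0}^{k-1}\hat r^i_m\ge c_m\quad\text{a.s.},\qquad m=1,\dots,M.\tag{1}$$

**Assumption 1 (Unbiased rollouts).** *There is a map $V:\prod_n\mathcal U_n\to[0,1]^M$ such that the expectation of $\hat r^k$, given the past and the joint choice $u^k$, is $V(u^k)$. No coordinate of $V$ is identically zero.*

This is the analogue of (A3) in Calvo-Fullana et al. (2024). Corollary 1 relaxes it to account for travel times.

If the agents draw independently from lotteries $x=(x_1,\dots,x_N)$, we write $V(x)$ for the expected value of $V(u)$. Let $\Delta$ be the probability simplex in $\mathbb R^M$. Define the *capacity region* and the optimal weighted reward by

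$$\mathcal C=\{c\ge0:\ c\le y\text{ for some }y\in\operatorname{conv}\{V(u)\}\},\qquad h(\lambda)=\max_u\lambda^\top V(u).$$

Then $\lambda^\top c\le h(\lambda)$ for all $c\in\mathcal C$ and $\lambda\ge0$, and $\min_\Delta h>0$. A central scheduler choosing $u^k$ can satisfy (1) exactly when $c\in\mathcal C$.

In a *monitoring problem*, each local policy stations its agent at a point, and $V_m(u)$ indicates whether some agent is in zone $m$. An *assignment problem* is a monitoring problem with disjoint zones. It is described by a bipartite eligibility graph $\mathcal E$: agent $n$ either idles or goes to a zone $m$ with $(n,m)\in\mathcal E$. If it goes there with probability $x_{nm}$, then

$$V_m(x)=1-\prod_{n=1}^N(1-x_{nm}).\tag{2}$$

Other local policies add nothing when the agents are independent in steady state. Indeed, policies that occupy the zones with probabilities $x_{nm}$ have the same value (2). We call the agents *identical* if $\mathcal E$ is complete. In that case $\mathcal C=\{c\in[0,1]^M:\sum_mc_m\le N\}$.

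**Example 1.** A corridor has zones $0,\dots,N$, and agent $n\in\{1,\dots,N\}$ can reach zones $n-1$ and $n$. The team can cover all zones but any chosen one. Hence $\frac N{N+1}\mathbf 1\in\mathcal C$.

## 3. State augmentation with mismatched multipliers

The Lagrangian is $\lambda^\top(V(x)-c)$. For a step size $\eta>0$ and a fixed $\lambda^0\ge0$, the dual dynamics are

$$\lambda^{k+1}=\big[\lambda^k+\eta(c-\hat r^k)\big]_+.\tag{3}$$

Agent $n$ sees only a copy $\lambda_n^k\in\mathbb R^M_+$, which may be random and is generated before the choices of rollout $k$. Our first observation is that perfect training leaves no tolerance to errors in these copies. Proofs omitted from the text are in the Appendix.

**Proposition 1.** *Fix $N\ge2$, $1<a\le N$ and $0<\epsilon\le\eta$. Consider an assignment problem with $N$ identical agents, $M$ sufficiently large, and $c=(a/M)\mathbf1$. Suppose each agent draws independently from a lottery determined by $k$ and its copy, and that these lotteries maximize the Lagrangian whenever the copies agree. Then there are copies with $\|\lambda^k_n-\lambda^k\|_\infty\le\epsilon$ under which some constraint fails almost surely.*

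So $N$ exact maximizers can be worth no more than one agent. We therefore optimize over the rule itself.

**Definition 1.** A *$K$-phase design* consists of measurable maps $\sigma_n(j,\mu)$ from $\{0,\dots,K-1\}\times\Delta$ to lotteries on $\mathcal U_n$. In rollout $k$, agent $n$ draws independently from $\sigma_n(k\bmod K,\ \lambda_n^k/\|\lambda_n^k\|_1)$. The direction of the zero vector is fixed arbitrarily.

A design reads only the direction of its copy, which is all that the Lagrangian maximizers depend on. For $K=1$ the multipliers are the only means of coordination.

**Definition 2.** Copies are *admissible* if $\max_n\|\lambda_n^k-\lambda^k\|_1=o(k)$ almost surely. A design is *robustly feasible* for $c$ if (1) holds for all admissible copies. A design *certifies* $\rho$ if there is $\epsilon\in(0,1]$ such that

$$\frac1K\sum_{j=0}^{K-1}\lambda^\top V\big(\sigma_1(j,\mu_{j1}),\dots,\sigma_N(j,\mu_{jN})\big)\ge\rho\,h(\lambda)\tag{4}$$

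for all $\lambda,\mu_{jn}\in\Delta$ with $\|\mu_{jn}-\lambda\|_1\le\epsilon$.

We will use the following consequence of uniform continuity and $\min_\Delta h>0$. If a design is continuous and satisfies (4) with constant $\rho'$ whenever all $\mu_{jn}=\lambda$, then it certifies every $\rho<\rho'$.

**Remark 1.** Limits on certification also apply to policies that read the norm of $\lambda$. Suppose a memoryless policy maximizes the Lagrangian up to $\beta\|\lambda\|_1+O(1)$ and its value is Lipschitz in the copies. Restricting it to $\|\lambda\|_1=R$ gives a one-phase design. For $R$ large, this design certifies any given $\rho<1-\beta/\min_\Delta h$.

## 4. Offline design

We now construct continuous designs for an arbitrary assignment problem. They depend on $\mathcal E$ and on a small parameter $\gamma>0$, but not on $c$.

A *fractional matching* is a vector $f\in\mathbb R_+^{\mathcal E}$ whose sum at each agent and at each zone is at most one. Its load on zone $m$ is $L_m(f)=\sum_nf_{nm}$.

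**Lemma 1.** *There is a continuous map $\lambda\mapsto f(\lambda)$ from $\Delta$ to fractional matchings such that the support of $f(\lambda)$ is a forest and $\lambda^\top L(f(\lambda))\ge h(\lambda)-\gamma N$.*

The idea is to root this forest and let each agent give a reserve of its time to its parent zone. The reserve pays for the collisions at that zone. A rooting jumps when trees merge or split, so we average over thresholds.

Fix, once and for all, a root in each component of each spanning forest of $\mathcal E$, isolated vertices included. An edge $(n,m)$ of a rooted forest is *up* if zone $m$ is the parent of agent $n$, and *down* otherwise. Let $\theta$ be uniform on $[0,\gamma]$ and let $F_\theta=\{e:f_e(\lambda)>\theta\}$. Define

$$g_e=[f_e-\gamma]_+,\qquad s_e=\mathbb P(e\text{ is an up edge of }F_\theta),\qquad p_e=\mathbb P(e\text{ is a down edge of }F_\theta).$$

These are continuous in $\lambda$, because the forests at $\lambda$ and $\lambda'$ coincide outside a set of thresholds of length at most $\|f(\lambda)-f(\lambda')\|_1$.

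Call $e$ *active* if $g_e>0$. Active edges belong to every $F_\theta$, and each vertex has at most one parent. Therefore

$$\sum_ms_{nm}\le1,\qquad\sum_np_{nm}\le1,\qquad s_e+p_e=1\ \text{ for active }e.\tag{5}$$

Each zone has at most $N$ edges and $h\ge1/M$ on $\Delta$, so

$$\lambda^\top L(g)\ge h(\lambda)-2\gamma N\ge(1-2\gamma NM)\,h(\lambda).\tag{6}$$

The one-phase design is

$$x_e=\tfrac34\,g_e+\tfrac14\,s_e.\tag{7}$$

By (5), these probabilities sum to at most one at each agent, which idles otherwise.

**Proposition 2.** *The design (7) is continuous and satisfies $V(x)\ge\frac34L(g)$.*

For $K\ge2$ we place the edges on a circle of length $K$, with one unit cell per phase. For $e=(n,m)$ let

$$A_e=\sum_{m'<m}\big((K-1)g_{nm'}+s_{nm'}\big),\qquad B_e=\sum_{n'<n}\big((K-1)g_{n'm}-p_{n'm}\big),$$

where the sums run over edges of $\mathcal E$. We seek real offsets $t_n$ for the agents and $t'_m$ for the zones with

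$$t_n+A_e=t'_m+B_e.\tag{8}$$

For each $\theta$, the equations (8) over $e\in F_\theta$ have a unique solution that vanishes at the roots. Let $(t,t')$ be the average of these solutions over $\theta$. It satisfies (8) on every active edge. Writing $|\cdot|$ for length, set

$$I_e=\big[\,t_n+A_e,\ t_n+A_e+(K-1)g_e+s_e\big),\qquad x^j_e=\big|I_e\cap\big([j,j+1)+K\mathbb Z\big)\big|.\tag{9}$$

The intervals of one agent are consecutive and have total length at most $K$. Hence $\sum_mx^j_{nm}\le1$, and $x^j$ defines the lotteries of phase $j$.

**Proposition 3.** *The design (9) is continuous and satisfies $\frac1K\sum_jV(x^j)\ge(1-\frac1K)L(g)$.*

## 5. Distributed online execution

During deployment each agent runs the following loop.

> **Algorithm 1.** For $k=0,1,\dots$, agent $n$:
> 1. computes $\lambda_n^k$ by applying (3) to its current estimates, in $[0,1]^M$, of $\hat r^0,\dots,\hat r^{k-1}$;
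> 2. draws $u_n^k$ from $\sigma_n(k\bmod K,\lambda_n^k/\|\lambda_n^k\|_1)$;
> 3. runs $u_n^k$ for $T_0$ steps while gossiping rewards with its neighbors.

Let $0<\rho\le1$. We say that $\rho$ is *attainable* with $K$ phases in a class of problems if each problem has a single design that certifies $\rho$ and is robustly feasible for all $c\in\rho\,\mathcal C$. We say that $\rho$ is *impossible* if some problem has a $c\in\rho\,\mathcal C$ for which no $K$-phase design is robustly feasible, even one tailored to $c$. By Lemma 2 below, no design for that problem certifies $\rho$.

**Theorem 1.** *Under Assumption 1, the following hold for the class of assignment problems.*

*(a) With one phase, every $\rho<3/4$ is attainable and every $\rho>3/4$ is impossible.*

*(b) With $K$ phases, every $\rho<1-1/K$ is attainable and every $\rho>1-1/(4K)$ is impossible. Moreover, $\rho=1-(1-2/\ell)/K$ is impossible for every integer $\ell\ge3$ with $\ell^\ell\le K$. The threshold is therefore $1-(1+o(1))/K$.*

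The number of phases needed does not grow with the size of the problem. This fails in the two larger classes.

**Theorem 2.** *Let Assumption 1 hold and fix $K\ge1$. In each of the following classes, every $\rho<\rho^\star$ is attainable and every $\rho>\rho^\star$ is impossible.*

*(a) Monitoring problems with $N\ge2$ agents and any number of possibly overlapping zones, with $\rho^\star=1-(1-1/N)^N$.*

*(b) Arbitrary problems with $M\ge2$ constraints and any number of agents, with $\rho^\star=\max\{0,1-(M-1)/K\}$.*

A loss remains when the zones are disjoint and every agent can reach every zone.

**Theorem 3.** *Let Assumption 1 hold and consider assignment problems with identical agents.*

*(a) If $M=64K$ and $N=M-2$, no $K$-phase design is robustly feasible for $c=\frac{N-1}M\mathbf1$.*

*(b) If $N=2$ and $M\ge3$, the supremum of the constants certified by one-phase designs is $2\sqrt2-2\approx0.828$.*

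The specification in (a) meets the conditions $\max_mc_m<1$ and $\sum_mc_m\le N-1$ of Agorio et al. (2024, 2025). By (b) and Remark 1, with two agents and three zones no Lipschitz parameterization, however rich, has $\beta<0.11$.

On the positive side, the counter gives a guarantee that needs neither of the two hypotheses.

**Corollary 1.** *Consider an assignment problem, with $V$ as in (2). In place of Assumption 1, suppose that each chosen zone is unoccupied for at most $\tau<T_0$ steps of the rollout, in expectation given the past and the choices. Suppose that, almost surely, the estimates held at rollout $k$ are exact except for the last $o(k)$ rollouts. Let $0<\rho<(1-\tau/T_0)(1-1/K)$. Then, for $\gamma$ small enough, Algorithm 1 with design (9) satisfies (1) for every $c\in\rho\,\mathcal C$ and every $\eta>0$.*

The condition on the estimates holds for gossip on a fixed connected graph. It also holds when the links of such a graph are independently active with a fixed positive probability and old records keep being relayed. The delays are then $O(\log k)$ by the Borel–Cantelli lemma.

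**Remark 2.** The impossibility statements concern worst-case admissible copies, not the copies produced by one particular protocol. The closed-loop statements do not cover rules that keep memory across rollouts or read the norm of the multipliers, since either could serve as a counter. Rules that read the norm are still subject to the limits on (4), by Remark 1.

## 6. Convergence analysis

We first show that certification implies feasibility. The proof is a quadratic drift argument in the manner of Blackwell (1956).

**Lemma 2.** *Suppose the expectation of $\hat r^k$, given the past and $u^k$, is at least $\kappa V(u^k)$ for some $\kappa\in(0,1]$. A design that certifies $\rho$ is robustly feasible for every $c\in\kappa\rho\,\mathcal C$.*

**Proof.** Let $y^k$ be the expectation of $\hat r^k$ given the past and the copies of rollout $k$. From (3),

$$\|\lambda^{k+1}\|_2^2\le\|\lambda^k\|_2^2+2\eta(\lambda^k)^\top(c-y^k)+2\eta(\lambda^k)^\top(y^k-\hat r^k)+\eta^2M.\tag{10}$$

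The third terms on the right are martingale differences with a deterministic bound $O(k)$. By the martingale strong law, their sum up to $k$ is $o(k^2)$ almost surely.

Group the second terms into blocks $i=k,\dots,k+K-1$, with $k$ a multiple of $K$. Replacing $\lambda^i$ by $\lambda^k$ changes the sum over a block by $O(1)$. Let $D_k$ be the largest value of $\|\lambda_n^i-\lambda^k\|_1$ in the block, so that $D_k=o(k)$.

If $\|\lambda^k\|_1>2D_k/\epsilon$, the direction of every copy in the block is within $2D_k/\|\lambda^k\|_1<\epsilon$ of the direction of $\lambda^k$. Then (4) gives $\sum_i(\lambda^k)^\top(c-y^i)\le0$. Otherwise this sum is at most $K\|\lambda^k\|_1\le2KD_k/\epsilon=o(k)$.

Summing (10) yields $\|\lambda^k\|_2^2=o(k^2)$ almost surely. Since (3) implies $\eta\sum_{i<k}(c-\hat r^i)\le\lambda^k$, we obtain (1). ∎

For the converse we smooth an arbitrary design. Given $\epsilon>0$, take a finite set of points $\xi\in\Delta$ and a continuous partition of unity $\varphi_\xi$ on $\Delta$ with $\varphi_\xi(\lambda)=0$ unless $\|\xi-\lambda\|_1<\epsilon$. Put

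$$x_n^\epsilon(j,\lambda)=\sum_\xi\varphi_\xi(\lambda)\,\sigma_n(j,\xi),\qquad y^\epsilon(\lambda)=\frac1K\sum_jV\big(x^\epsilon(j,\lambda)\big).\tag{11}$$

These maps are continuous. They describe the team when each agent is shown an independent direction drawn with probabilities $\varphi_\xi(\lambda)$.

Let $\mathcal Q_K$ be the set of $c\ge0$ such that $c\le\frac1K\sum_jV(x^j)$ for some profiles of independent lotteries $x^0,\dots,x^{K-1}$.

**Lemma 3.** *Under Assumption 1, some $K$-phase design is robustly feasible for $c$ if and only if $c\in\mathcal Q_K$.*

**Proof.** If $c\in\mathcal Q_K$, play $x^j$ in phase $j$ and apply the martingale strong law.

Now let $c\notin\mathcal Q_K$ and fix any design. Following Nash (1951), apply Brouwer's theorem on $\Delta$ to

$$\lambda\mapsto\frac{\lambda+[c-y^\epsilon(\lambda)]_+}{1+\|[c-y^\epsilon(\lambda)]_+\|_1}.$$

At a fixed point $\mu^\epsilon$, the deficit $w^\epsilon=[c-y^\epsilon(\mu^\epsilon)]_+$ satisfies $w^\epsilon=\|w^\epsilon\|_1\mu^\epsilon$.

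By compactness, choose $\epsilon_k\to0$ so that $\mu^{\epsilon_k}\to\mu$ and $x^{\epsilon_k}(j,\mu^{\epsilon_k})\to x^j$ for each $j$. Put $y=\frac1K\sum_jV(x^j)$ and $w=[c-y]_+$. Then $w=\|w\|_1\mu$, and $w\ne0$ because $c\notin\mathcal Q_K$.

In rollout $k$, give agent $n$ the copy

$$\lambda_n^k=\eta(k+1)\|w\|_1\,\xi_n^k,$$

where the $\xi_n^k$ are independent draws from the partition of unity for $\epsilon_k$, evaluated at $\mu^{\epsilon_k}$. Thus $\lambda_n^k/k\to\eta w$. Before these draws, the conditional mean of $\hat r^k$ is $V(x^{\epsilon_k}(k\bmod K,\mu^{\epsilon_k}))$. The average reward therefore converges to $y$ almost surely, and every constraint with $w_m>0$ fails.

It remains to check that these copies are admissible. Fix $m$ and let $S_k=\eta\sum_{i<k}(c_m-\hat r_m^i)$. Unrolling (3) gives

$$\lambda_m^k=\max\Big\{\lambda_m^0+S_k,\ \max_{1\le i\le k}(S_k-S_i)\Big\}.$$

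Since $S_k/k\to\eta(c_m-y_m)$, it follows that $\lambda_m^k/k\to\eta w_m$. Hence $\lambda_n^k-\lambda^k=o(k)$ almost surely. ∎

**Proof of Theorem 1.** By (6) and Propositions 2 and 3, for small $\gamma$ the designs (7) and (9) certify any given $\rho<3/4$ and $\rho<1-1/K$, respectively. Lemma 2 gives attainability. For impossibility, Lemma 3 shows that it suffices to find $c\in\rho\,\mathcal C\setminus\mathcal Q_K$.

*The corridor.* In Example 1, let $a_n$ be the probability that agent $n$ chooses zone $n$ in phase $0$. Set $a_0=0$ and $a_{N+1}=1$. Zone $n$ is uncovered in that phase with probability at least $(1-a_n)a_{n+1}$. For the last $n$ with $a_n\le1/2$, this is at least $1/4$. So some zone has average coverage at most $1-1/(4K)$. If $\rho>1-1/(4K)$, then $\rho\frac N{N+1}\mathbf1\notin\mathcal Q_K$ for large $N$. This completes (a) and the first sentence of (b).

*The star.* Take $N=\ell K$ agents, each eligible for a private zone and a common hub. Sending a uniformly random agent to the hub and the others to their private zones shows that the thresholds $1$ at the hub and $1-1/N$ elsewhere belong to $\mathcal C$. Suppose that $\rho=1-(1-2/\ell)/K$ times these thresholds lies in $\mathcal Q_K$.

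Let $a_n^j$ be the probability that agent $n$ chooses the hub in phase $j$. The constraint on its private zone gives

$$\sum_ja_n^j\le K\big(1-\rho(1-1/N)\big)\le K(1-\rho)+K/N=1-1/\ell.$$

Hence $\prod_j(1-a_n^j)\ge1/\ell$. By the AM–GM inequality, the hub is uncovered with average probability

$$\frac1K\sum_j\prod_n(1-a_n^j)\ge\ell^{-N/K}=\ell^{-\ell}\ge\frac1K>1-\rho.$$

This contradicts the constraint on the hub. ∎

**Proof of Corollary 1.** The projection in (3) is nonexpansive. Each inexact rollout therefore changes a copy by at most $\eta M$ in $\|\cdot\|_1$, so the copies are admissible. Let $\kappa=1-\tau/T_0$. For small $\gamma$, design (9) certifies $\rho/\kappa<1-1/K$, and Lemma 2 applies. ∎

## 7. Conclusion

With unbiased rollouts, memoryless coordination through the directions of approximately shared multipliers guarantees three quarters of the assignment capacity, and no more in the worst case. A counter modulo $K$ reduces the loss to $1/K$ for teams of any size, which is asymptotically optimal. For identical agents the worst-case loss is still of order $1/K$. Its exact constant for large teams remains open.

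## Appendix

**Proof of Proposition 1.** Take $M>N^2$. Since $V(u)$ is binary, $\hat r^k=V(u^k)$ almost surely. Let $W^k=\{m:\lambda_m^k>\max_i\lambda_i^k-\epsilon\}$.

Suppose $|W^k|>N^2$. For each $N$-subset $A\subset W^k$, the vector $\lambda^k+\epsilon\mathbf1_A$ has $A$ as its unique set of $N$ largest entries, and these are positive. When all agents hold this copy, they cover $A$ with probability one. By independence their lotteries have disjoint supports in $A$, so each is deterministic.

Let $R_n$ be the set of zones to which agent $n$ is sent as $A$ varies. It meets every $A$, so $|W^k\setminus R_n|<N$. Hence some zone lies in every $R_n$. Give each agent a copy that sends it there, so that only one zone is covered.

If $|W^k|\le N^2$, give the agents exact copies and call the rollout *exact*. Then $\max_m\lambda_m^k\ge\epsilon$, because $W^k$ omits some zone. Moreover, some zone with maximal multiplier is covered.

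We now count the exact rollouts. The vector $\nu^k=\lambda^k-\eta kc$ satisfies

$$\nu_m^{k+1}-\nu_m^k=\max\{-\eta\hat r_m^k,\ -\lambda_m^k-\eta c_m\}\le0,$$

and each exact rollout lowers one of its maximal coordinates by at least $\epsilon$. Start from an exact rollout $k$. While $\max\nu>\max\nu^k-\epsilon$, every maximal coordinate lies in $W^k$, and each exact rollout takes one of them to at most $\max\nu^k-\epsilon$ permanently. So $N^2$ exact rollouts lower $\max\nu$ by at least $\epsilon$.

Since $\max\nu^k\ge-\eta ka/M$, the exact rollouts have upper density at most $N^2\eta a/(M\epsilon)$. The long-run average number of covered zones is thus at most $1+N^3\eta a/(M\epsilon)$. For large $M$ this is less than $a=\sum_mc_m$. ∎

**Proof of Lemma 1.** Let $z(\lambda)$ maximize $\lambda^\top z-\gamma\|z\|_2^2$ over the loads of fractional matchings. It is the projection of $\lambda/(2\gamma)$ onto a polytope, hence continuous. Every $V(u)$ is such a load and has $\|V(u)\|_2^2\le N$. Therefore $\lambda^\top z(\lambda)\ge h(\lambda)-\gamma N$.

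Give the edges of $\mathcal E$ distinct powers of two as costs, and let $f(\lambda)$ be a cheapest fractional matching with load $z(\lambda)$. No nonzero vector with entries in $\{0,\pm1\}$ has zero cost. The constraint matrix is totally unimodular, so each edge of the feasible polytope is parallel to such a vector. The minimizer is therefore unique.

If its support contained a cycle, the alternating $\pm1$ perturbation along the cycle would be feasible in both directions, and one direction would lower the cost. So the support is a forest. Finally, the solution set of a solvable linear program is Lipschitz in the right-hand side (Mangasarian and Shiau, 1987). Hence $f$ is continuous. ∎

**Proof of Proposition 2.** Continuity follows from that of $g$ and $s$. Fix a zone with $d\ge1$ active edges, since otherwise there is nothing to prove. Put $v=\frac34L_m(g)\le\frac34$.

By (5), the $s_e$ on these edges sum to at least $d-1$. The corresponding $x_e$ therefore sum to at least $v+(d-1)/4$. By (2) and the AM–GM inequality,

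$$V_m(x)-v\ge1-v-\Big(1-\frac{v+(d-1)/4}{d}\Big)^d.$$

The right side is nonincreasing in $v\in[0,\frac34]$, so it is at least $\frac14-(\frac34-\frac1{2d})^d$. The last power equals $\frac14$ for $d=1,2$. It equals $(7/12)^3$ for $d=3$ and $(5/8)^4$ for $d=4$, and it is below $(3/4)^5$ for $d\ge5$. All these values are at most $\frac14$. ∎

**Proof of Proposition 3.** For each $\theta$, the solution of (8) is a linear function of $(A,B)$ determined by $F_\theta$. There are finitely many forests, so the argument used for $s$ and $p$ shows that $(t,t')$ is continuous in $\lambda$. Hence so is (9).

Fix a zone $m$ with $d\ge1$ active edges, listed by increasing agent index. Write their intervals as $[a_i,b_i)$. If $e$ is the $i$-th of these edges, then (8) and (5) give

$$a_i=t'_m+B_e,\qquad b_i=a_i+(K-1)g_e-p_e+1.$$

An inactive edge $e'$ contributes $-p_{e'}\le0$ to the later values of $B$. Since $\sum_np_{nm}\le1$, it follows that

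$$a_{i+1}\le b_i-1,\qquad b_d-a_1\ge(K-1)L_m(g).\tag{12}$$

Let $J=[a_1,\,a_1+(K-1)L_m(g))$. We claim that every nonempty $[a,b)\subset J$ of length at most one lies in a single $[a_i,b_i)$. Take the first $i$ with $b_i\ge b$, which exists by (12). If $i=1$, then $a_1\le a$. Otherwise $a_i\le b_{i-1}-1<b-1\le a$. This proves the claim.

The interval $J$ has length at most $K-1$. It therefore meets at most $K$ cells $[j,j+1)$, and these belong to distinct phases. By the claim, in the phase of such a cell a single agent chooses zone $m$ with probability at least $|J\cap[j,j+1)|$. Summing over cells gives $\sum_jV_m(x^j)\ge|J|=(K-1)L_m(g)$. ∎

**Proof of Theorem 2(a).** Let $\pi_\lambda(u)\propto\exp(\lambda^\top V(u)/\gamma)$. This distribution is continuous in $\lambda$, and its expected weighted reward is at least $h(\lambda)-\gamma\sum_n\log|\mathcal U_n|$. Let the agents draw independently from its marginals in every phase.

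If $X$ is the expected number of agents in a zone, then $\pi_\lambda$ covers that zone with probability at most $\min\{1,X\}$. As in Goemans and Williamson (1994), AM–GM and concavity show that the independent draws cover it with probability at least

$$1-(1-X/N)^N\ge\rho^\star\min\{1,X\}.$$

Taking $\gamma$ small and applying Lemma 2 gives attainability.

For impossibility we adapt the partition systems of Feige (1998). Fix integers $1\le b<G$. Every agent can go to any point $(i,l)$ with $i\in\{1,\dots,G\}$ and $l\in\{1,\dots,N\}$. For each $b$-subset $B\subset\{1,\dots,G\}$ and each $t\in\{1,\dots,N\}^G$ there is a zone $\{(i,t_i):i\notin B\}$. Occupying all $N$ points with a uniformly random first coordinate shows that $(1-b/G)\mathbf1\in\mathcal C$.

Given $x^0,\dots,x^{K-1}$, let $B$ consist of the $b$ indices $i$ that carry the most probability, summed over agents and phases. Every other index carries at most $NK/b$. Draw $t$ uniformly, and let

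$$P_{jn}=\sum_{i\notin B}x_n^j(i,t_i)$$

be the probability that agent $n$ is in zone $(B,t)$ in phase $j$. It is a sum of independent terms in $[0,NK/b]$ and has mean at most $1/N$. Its variance is therefore at most $K/b$. Hence

$$\mathbb E\prod_n(1-P_{jn})\ge\prod_n(1-\mathbb EP_{jn})-\sum_n\mathbb E|P_{jn}-\mathbb EP_{jn}|\ge(1-1/N)^N-N\sqrt{K/b}.$$

So some zone has average coverage at most $\rho^\star+N\sqrt{K/b}$. For $\rho>\rho^\star$, taking $b$ and then $G$ large gives $\rho(1-b/G)\mathbf1\notin\mathcal Q_K$. Lemma 3 applies. ∎

**Proof of Theorem 2(b).** For attainability we may assume $K\ge M$. We use shifted grids (Hochbaum and Maass, 1985). In phase $j$, cut each of the first $M-1$ coordinates at the points $\gamma(i+j/K)$, $i\in\mathbb Z$. This partitions $\Delta$ into cells of $\|\cdot\|_1$-diameter at most $2M\gamma$. Assign to each cell a joint choice that is optimal at one of its points. Each agent plays its part of the choice for the cell containing its own direction.

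Take $\gamma\le1$ and $\epsilon=\gamma/(3K)$. Each coordinate of $\lambda$ is within $\epsilon$ of the cuts of at most one phase. In at least $K-M+1$ phases, all agents therefore use the cell of $\lambda$ and collect at least $h(\lambda)-4M\gamma$. For small $\gamma$ this certifies any given $\rho<\rho^\star$, and Lemma 2 applies.

For impossibility, let $\mathcal U_n=\{1,\dots,M\}$ and let $V_m(u)$ indicate that all agents choose $m$. Then $V_m(x)V_{m'}(x)\le4^{-N}$ for $m\ne m'$. Let $\rho>\rho^\star$ and

$$c=\rho\,\big(1-(M-1)\delta,\ \delta,\dots,\delta\big)\in\rho\,\mathcal C,$$

with $\delta>0$ small and $4^{-N}<(\rho\delta)^2$.

If $c\in\mathcal Q_K$, each $m\ge2$ has a phase with $V_m\ge\rho\delta$. These $M-1$ phases are distinct, and $V_1\le4^{-N}/(\rho\delta)$ in each of them. Thus $K\ge M-1$ and

$$\rho\big(1-(M-1)\delta\big)\le\rho^\star+4^{-N}/(\rho\delta).$$

This fails for $\delta$ small and then $N$ large. Lemma 3 applies. ∎

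**Proof of Theorem 3(a).** By Lemma 3 it suffices to show that $c=(1-3/M)\mathbf1\notin\mathcal Q_K$. Suppose otherwise, and let $q_m^j=1-V_m(x^j)$ and $X_m^j=\sum_nx^j_{nm}$. Then $\frac1K\sum_jq_m^j\le3/M$, so every $q_m^j\le3/64<1/16$.

Fix a phase. The union bound gives $X_m^j\ge1-q_m^j$ for every zone. Since $N=M-2$, at least two zones receive probability at most $1/2$ from every agent. For these, the inequality $1-x\ge4^{-x}$ on $[0,\frac12]$ gives $q_m^j\ge4^{-X_m^j}$, so $X_m^j\ge2$. Therefore

$$M-2\ge\sum_mX_m^j\ge\sum_m(1-q_m^j)+2.$$

Thus $\sum_mq_m^j\ge4$ in every phase, whereas the average of this sum over phases is at most $3$. ∎

**Proof of Theorem 3(b).** Let $s=\sqrt2-1$ and $\alpha=2\sqrt2-2$. Note that $\alpha=1-s^2=(1+s^2)/(1+s)$.

*Lower bound.* Let $v=\alpha L(f(\lambda))$, with $f$ from Lemma 1. The two agents choose zone $m$ with probabilities

$$a_m=\min\Big\{v_m,\ \Big[1-\sum_{i<m}v_i\Big]_+\Big\},\qquad b_m=\frac{v_m-a_m}{1-a_m}.$$

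These are continuous, they cover zone $m$ with probability $v_m$, and $\sum_ma_m\le1$. If $\sum_mv_m\le1$, then $b=0$.

Otherwise $\sum_ma_m=1$, and at most one zone has $a_mb_m>0$. For that zone $(1-a_m)(1-b_m)\ge s^2$, so Cauchy–Schwarz gives $\sqrt{a_mb_m}\le1-s$. Since $b_m=v_m-a_m+a_mb_m$,

$$\sum_mb_m\le2\alpha-1+(1-s)^2=1.$$

The lotteries are thus valid, and for small $\gamma$ they certify any given $\rho<\alpha$.

*Upper bound.* Suppose a design certifies $\rho>\alpha$. Then (11) gives continuous lotteries $x(\lambda)$ with $\lambda^\top V(x(\lambda))>\alpha h(\lambda)$. Extend $x$ to be constant on rays, restrict to $\lambda$ supported on three zones, and put $D_m=x_{1m}-x_{2m}$. Let $\Gamma_m$ be the connected set on which $\lambda_m=1$ and the larger of the other two entries equals $s$.

On $\Gamma_m$ we have $h=1+s$. If both agents chose zone $m$ with the same probability $q$, the weighted reward would be at most

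$$1-(1-q)^2+2s(1-q)\le1+s^2=\alpha h.$$

Hence $D_m$ has a constant nonzero sign $\chi_m$ on $\Gamma_m$.

Now consider the segment of points $(a,b,0)$ from $(1,s,0)\in\Gamma_1$ to $(s,1,0)\in\Gamma_2$. On it, $h=a+b=\sqrt2$ and $ab\ge s$. If $D_1D_2\ge0$, one agent puts at least as much probability as the other on both zones. Let $q$ be its probability on zone 1. The weighted reward then falls short of $h$ by at least

$$a(1-q)^2+bq^2\ge\frac{ab}{a+b}\ge\frac s2\,h>(1-\alpha)h,$$

which is impossible. So $D_1D_2<0$ on the whole segment, and $\chi_1=-\chi_2$. The same argument gives $\chi_2=-\chi_3$ and $\chi_3=-\chi_1$, a contradiction. ∎
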